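\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathcal G}
\newcommand{\I}{\mathcal I}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\uf}{\mathfrak{uf}}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\supp}{supp}
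\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\fld}{fld}
\DeclareMathOperator{\dist}{dist}

\title{How Fast Does AI Stop Trading?\\
The Optimal Equilibrium Rate in Multi-Player Unfolding Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Deng showed that two agents who commit to periodic action sequences can approach a Nash equilibrium in every finite game exactly when their periods are almost coprime. They asked what happens with more agents. We answer this question and find the optimal speed of convergence, agent by agent. For any fixed number $k\ge2$ of agents with periods $\tau_1,\dots,\tau_k$, put $\delta_i=\max_{j\ne i}\gcd(\tau_i,\tau_j)/\tau_j$. Every Nash equilibrium of every finite game can be approximated by deterministic periodic play in which agent $i$ gains at most $C\delta_i$ by deviating. The constant $C$ depends on the game and the equilibrium, but not on the periods. Conversely, if all gains are to vanish, no agent can be guaranteed a gain of smaller order in every game. In particular, equilibrium can be approached in every game if and only if the periods are pairwise almost coprime. We also determine, up to a polylogarithmic factor, the worst-case gain over all games with payoffs in $[0,1]$ and a fixed number of players and actions.
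\end{abstract}

\section{Introduction}
When do agents run out of reasons to trade? The no-trade theorem of Milgrom and Stokey~\cite{MS} answers in terms of information. Li and Deng~\cite{LD} recently gave an answer in terms of computation, with AI agents in mind. In their \emph{unfolding game}, each agent commits to an eventually periodic sequence of actions, and the period measures its computational power. The gain available from switching to another sequence is read as an incentive to trade.

Their main theorem concerns two agents whose periods grow and have ratio tending to one. The gains can be driven to zero in every game if and only if the periods are eventually different. Its general form \cite[Appendix~B]{LD} drops the assumption on the ratio: the criterion is that the periods be \emph{almost coprime}, meaning $\gcd(\tau_1,\tau_2)/\min\{\tau_1,\tau_2\}\to0$. The theorem states no rate, and the extension to more agents is the first open question of~\cite{LD}.

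We settle both matters for any fixed number of agents and arbitrary periods. Write $\delta_i=\max_{j\neq i}\gcd(\tau_i,\tau_j)/\tau_j$. Our findings are the following.
\begin{enumerate}
\item In each finite game there is a profile in which every agent $i$ gains \textbf{at most a constant times $\delta_i$} by deviating. The constant depends on the game but not on the periods.
\item Among guarantees that hold in every game and make all gains vanish, this one is \textbf{optimal for each agent separately}.
\end{enumerate}

The difficulty begins with the third agent. An agent now responds to the \emph{joint} behavior of its opponents, and the construction of~\cite{LD} can leave it a constant gain. Sampling actions independently, the standard route to approximate equilibria~\cite{Alt,LMM,BBP}, can leave a gain of order $\sqrt{\delta_i}$. Section~\ref{sec:idea} shows both effects in one example. Point sets that are accurate on all boxes lose a power of a logarithm, by Roth's theorem~\cite{Roth}. Our construction avoids all three losses.

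Our upper bound is a purification theorem for finite, overlapping signals. Approximate purification under atomlessness assumptions goes back to Aumann, Katznelson, Radner, Rosenthal and Weiss~\cite{AKRRW}. Arieli and Babichenko~\cite{AB} connected approximate equilibria with discrepancy theory, for players who mix independently on a grid. We use three known tools: linear-algebraic rounding~\cite{BF,BG,BS}, noise shaping~\cite{CG,LW}, and jointly controlled lotteries~\cite{AM,SSS}. The new step is to combine them so that each agent's sequence is both accurate and simple enough for the next agent's sequence to be balanced against it.

Finally, we let the game depend on the periods. For payoffs in $[0,1]$ and fixed numbers of players and actions, the worst-case gain is still $\max_i\delta_i$ up to a polylogarithmic factor. We do not know whether that factor can be removed.

\section{Unfolding Games: The Model with Many Agents}

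We use the model of~\cite{LD} with $k\ge2$ players. Let $\G=(\I,\{S_i\},\{u_i\})$ be a finite normal-form game with $\I=\{1,\dots,k\}$. We identify a mixed profile $\sigma$ with the product distribution $\bigotimes_i\sigma_i$.

\subsection{From Periodic Sequences to Melodies}

\begin{definition}[Unfolding game and rationality level]
Let $\tau=(\tau_1,\dots,\tau_k)$ be positive integers, called \textbf{rationality levels}. In the \textbf{unfolding} $\G^\uf$, player $i$ chooses an action sequence $s_i=xy^\infty$, where $x$ is finite and $y$ has length $\tau_i$. The payoff $u_i^\uf(s)$ is the long-run average of $u_i(s_1(t),\dots,s_k(t))$.
\end{definition}

\begin{remark}
As in the formal definition and the proofs of~\cite{LD}, $\tau_i$ need not be the least period of $s_i$. For example, constant sequences are allowed.
\end{remark}

Finitely many rounds do not affect an average. We therefore identify a strategy with a map $s_i:\Z/\tau_i\Z\to S_i$, called a \emph{melody} in~\cite{LD}. Let $L=\lcm(\tau_1,\dots,\tau_k)$ and let $t$ be uniform on $\Z/L\Z$. Then $u_i^\uf(s)=\E\,u_i(s(t))$. The \emph{folding} $\fld(s_i)$ is the law of $s_i(t)$.

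\subsection{Measuring the Incentive to Trade}

\begin{definition}[Gain]
The \textbf{gain} of player $i$ at a profile $s$ is
\[
f_i(s)=\max_{s_i':\,\Z/\tau_i\Z\to S_i}u_i^\uf(s_i',s_{-i})-u_i^\uf(s).
\]
\end{definition}

Growing computational power is modeled by a sequence of level vectors $\tau(n)$, $n\ge1$. Following~\cite{LD}, the players \emph{reach a Nash equilibrium} in $\G$ if there are profiles $s^{(n)}$ with levels $\tau(n)$ such that $f_i(s^{(n)})\to0$ for every $i$.

\section{Many Agents and the Rate at Which Trade Stops}

\subsection{Resonance of Rationality Levels}

Fix one position in the melody of player $i$. Over time it is played together with exactly
\[
N_{ij}=\frac{\tau_j}{\gcd(\tau_i,\tau_j)}
\]
different positions in the melody of player $j$.

\begin{definition}[Resonance]
The \textbf{resonance} of player $i$ is $\delta_i=\max_{j\ne i}1/N_{ij}$. We also put
\[
\delta=\max_i\delta_i=\max_{i\neq j}\frac{\gcd(\tau_i,\tau_j)}{\min\{\tau_i,\tau_j\}}.
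\]
A sequence of levels is \textbf{pairwise almost coprime} if $\delta(n)\to0$.
\end{definition}

\subsection{Main Result: Resonance Is the Optimal Rate}

The following theorem identifies all vectors of convergence rates that are available in every game.

\begin{theorem}\label{thm:main}
Fix $k\ge2$ and any sequence of rationality levels $\tau(n)$ for $k$ players. Let $\epsilon_1(n),\dots,\epsilon_k(n)$ be positive sequences tending to zero. The following are equivalent.
\begin{enumerate}
\item $\delta_i(n)=O(\epsilon_i(n))$ for every player $i$.
\item Every finite $k$-player game has profiles $s^{(n)}$ with levels $\tau(n)$ such that $f_i(s^{(n)})=O(\epsilon_i(n))$ for every player $i$. The implied constants may depend on the game.
\end{enumerate}
\end{theorem}

Its qualitative counterpart answers the question of Li and Deng. The case $k=2$ is their main theorem, in both of its forms.

\begin{corollary}\label{cor:qual}
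For fixed $k\ge2$, the players reach a Nash equilibrium in every finite game if and only if their levels are pairwise almost coprime. If $\tau_i(n)/\tau_j(n)\to1$ for all $i,j$, this holds if and only if the levels are pairwise distinct for all large $n$.
\end{corollary}

Only pairs of players enter these conditions. No player needs a part of its period that is hidden from all opponents together: each $\tau_i$ may divide the least common multiple of the others.

\subsection{Correspondence with the Original Game at Finite Levels}

The sufficiency half of Theorem~\ref{thm:main} follows from a statement about a single vector of levels and an arbitrary equilibrium. It extends and quantifies the correspondence theorem \cite[Theorem~3.6]{LD}.

\begin{theorem}[Quantitative correspondence]\label{thm:corr}
For $k\ge2$ and $\alpha\in(0,1]$ there is a constant $C=C(k,\alpha)$ with the following property. Let $\G$ be a finite $k$-player game with payoffs in $[0,1]$, and let $\sigma$ be a Nash equilibrium whose nonzero probabilities $\sigma_i(a)$ are all at least $\alpha$. For every vector of levels $\tau$ there is a profile $s$ such that:
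\begin{enumerate}
\item $f_i(s)\le C\delta_i$ for every $i$;
\item the law of $s(t)$ is within $\ell_1$-distance $C\delta$ of $\sigma$;
\item $\norm{\fld(s_i)-\sigma_i}_1\le C\delta$ and $|u_i^\uf(s)-u_i(\sigma)|\le C\delta$ for every $i$.
\end{enumerate}
For fixed $k$, the constant is bounded by a polynomial in $1/\alpha$.
\end{theorem}

\subsection{Proof Idea and Example}\label{sec:idea}

The three results above are proved in Appendices~\ref{app:sources} and~\ref{app:technique}. Here we explain why more than two players require a new construction.

\subsubsection*{Case 1: A Duet}

The \emph{simple melodies} of~\cite{LD} play each action in one block, of length proportional to its equilibrium probability. A position of player $i$ meets $N_{ij}$ equally spaced positions of player $j$, so it meets each block with the correct frequency up to $O(1/N_{ij})$. With two players nothing else matters. The upper bound for $k=2$ is thus implicit in the estimates of~\cite{LD}.

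\subsubsection*{Case 2: A Trio}

Let $n$ be even and take
\[
\tau_1=n(n-1),\qquad \tau_2=(n-1)(n+1),\qquad \tau_3=n(n+1).
\]
These levels are distinct, their ratios tend to one, and $\delta=1/(n-1)$. Players 1 and 3 play Matching Pennies. Player 2 guesses whether their coins agree, and earns $1$ for a correct guess and $0$ otherwise. Uniform mixing is a Nash equilibrium.

\paragraph{Simple Melodies Fail}
The phases $\psi_j=t/\tau_j\bmod1$ satisfy $\psi_1+\psi_3=2\psi_2$. Suppose each player uses its first action when its phase lies in $[0,1/2)$. Given $t\bmod\tau_2$, the phase $\psi_1$ is uniform on $n$ equally spaced points. The coins then agree with probability $2\dist(2\psi_2,\Z)+O(1/n)$. Player 2 earns $1/2+o(1)$, whereas guessing the likelier outcome at each position earns $3/4+o(1)$. Its gain tends to $1/4$.

\paragraph{Random Melodies Are Slow}
If all entries are independent fair coins, each position of player 2 faces $n$ independent fair outcomes. Its expected gain has order $n^{-1/2}$. Theorem~\ref{thm:corr} gives $O(1/n)$.

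\paragraph{The Layered Counterpoint Technique}
We split the round number into independent coordinates, each visible to some of the players, and write the melodies one at a time. The melodies already written will depend on each coordinate only through a partition in which a few classes carry most of the mass. To add a melody, we cut each class into pieces of geometrically decreasing size and pass rounding errors from large pieces to small ones. Each rounding decision then changes any count relevant to an opponent by $O(1)$, however many rounds it affects. Linear algebra makes these changes nearly cancel, with priority given to the large classes. Because the piece sizes decay geometrically, the refined partitions remain simple, and the next player can repeat the procedure.

\section{Games That Depend on the Rationality Levels}\label{sec:uniform}

The constant in Theorem~\ref{thm:corr} deteriorates when the equilibrium uses very rare actions. We now let the game be chosen after the levels. For a bounded number of actions, this costs at most a polylogarithmic factor.

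\begin{definition}[Worst-case gain]
Let $\mathcal E_m(\tau)=\sup_\G\min_s\max_if_i(s)$, where $\G$ ranges over $k$-player games with at most $m$ actions per player and payoffs in $[0,1]$.
\end{definition}

\begin{theorem}\label{thm:uniform}
For each $k\ge2$ there is a constant $C_k$ such that, for all $m\ge2$ and all levels $\tau$,
\[
\frac{\delta}{8}\le\mathcal E_m(\tau)\le C_k\,m^{k-1}\,\delta\,\bigl(\log_2(2/\delta)\bigr)^{2^{k-1}+k-2}.
\]
\end{theorem}

The upper bound uses random binary affine maps, in the spirit of digital nets~\cite{Nie}. The proof relies on the notation and the two lemmas of Appendix~\ref{app:sources}, and on Lemma~\ref{lem:pennies}.

\begin{proof}
For the lower bound, choose $i\ne j$ with $N_{ij}=1/\delta$. Lemma~\ref{lem:pennies} gives a game with at most two actions per player and payoffs in $[-1,1]$ in which $f_i+f_j\ge\delta/2$ at every profile. Rescaling the payoffs to $[0,1]$ gives $\max\{f_i,f_j\}\ge\delta/8$.

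For the upper bound, fix a game and an equilibrium $\sigma$, and put $h=\lceil\log_2(2/\delta)\rceil$. Round each $\sigma_j$, without enlarging its support, to a distribution $\tilde\sigma_j$ with entries in $2^{-h}\Z$ and $\norm{\tilde\sigma_j-\sigma_j}_1\le m\delta$. Let $\phi_j:\F_2^h\to\supp\sigma_j$ assign to each action $a$ a lexicographic interval of relative size $\tilde\sigma_j(a)$. An interval is a disjoint union of at most $2h$ \emph{prefix sets}, that is, sets of all words with a given prefix. So $\F_2^h$ splits into at most $2hm$ prefix sets on each of which $\phi_j$ is constant.

Split each source $X_r$ into pieces whose sizes are distinct powers of two, and identify each piece with a vector space over $\F_2$. The pieces other than the $h$ largest cover at most a fraction $2^{1-h}\le\delta$ of $X_r$. Call a product of pieces a \emph{box}. For each player $j$ and each box in $X_{V_j}$, choose independently a uniformly random affine map from the box to $\F_2^h$. On that box, let $s_j$ be this map followed by $\phi_j$.

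Fix a player $i$ and a view $z\in X_{V_i}$. Put $W=\cR\setminus V_i$, so that $|W|=2^{k-1}-1$. Fix a box $Q\subseteq X_W$, and for $j\ne i$ let $Q^j$ be its projection to $X_{V_j\setminus V_i}$. For each $j\ne i$ fix one of the prefix sets, with prefix length $h_j$, and put $H=\sum_{j\neq i}h_j$. Let $Y$ be the fraction of $x\in Q$ for which the affine images of $(x,z)$ lie in all the chosen prefix sets.

Taking the first $h_j$ bits of the image for each $j\neq i$ gives an affine map $Q\to\F_2^H$. Its translation part is uniform and independent of its linear part $\ell$. If $\ell$ is onto, then $Y=2^{-H}$. In any case $\E[Y\mid\ell]=2^{-H}$, and so $\E[\,|Y-2^{-H}|\mid\ell\,]\le2^{1-H}$.

If $\ell$ is not onto, then $\chi\circ\ell=0$ for some nonzero linear functional $\chi$ on $\F_2^H$. Fix such a candidate $\chi$ and a player $j$ on whose bits it is nonzero. Conditional on the maps of the other players, $\chi\circ\ell$ is a fixed functional plus a uniformly random functional of $Q^j$. It therefore vanishes with probability at most $1/|Q^j|$. A union bound over $\chi$ gives
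\[
\E\,|Y-2^{-H}|\le\frac{2}{\min_{j\ne i}|Q^j|}.
\]
For every $j\neq i$, the box $Q$ has probability $|Q|/|X_W|\le|Q^j|/N_{ij}\le\delta|Q^j|$. Hence each box and each tuple of prefix sets contributes at most $2\delta$ to the expectation of $\norm{\nu_i^z-\tilde\sigma_{-i}}_1$.

At most $h^{|W|}$ boxes use only the $h$ largest pieces of each source. The others have total probability at most $|W|\delta$, and contribute at most $2|W|\delta$. Averaging over $z$ and returning from $\tilde\sigma$ to $\sigma$, we obtain
\[
\E\,D_i(s,\sigma)\le\bigl(2h^{|W|}(2hm)^{k-1}+2|W|+km\bigr)\delta .
\]
For some choice of the affine maps, $\sum_iD_i(s,\sigma)$ is at most $k$ times this bound. Lemma~\ref{lem:diss} completes the proof.
\end{proof}

\section{Discussion}

Within the model, our results have three implications.
\begin{enumerate}
\item \textbf{Stability can be checked pair by pair.} If every two agents can reach equilibrium in all two-player games, then the whole group can do so in all $k$-player games.
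\item \textbf{An agent's incentive is set by what its opponents can hide.} For pairwise coprime levels, $\delta_i=1/\min_{j\ne i}\tau_j$. The rate for agent $i$ is then determined by its weakest opponent.
\item \textbf{Small differences give fast convergence.} For pairwise distinct levels, $\delta$ is at most the largest relative gap between them. For example, the levels $n+1,\dots,n+k$ have optimal rate $1/n$.
\end{enumerate}

Two questions remain open.
\begin{enumerate}
\item \textbf{Rare actions.} Can the logarithmic factor in Theorem~\ref{thm:uniform} be removed for all $k$?
\item \textbf{Growing populations.} Our constant $C(k,\alpha)$ is doubly exponential in $k$. What is the right dependence on the number of agents?
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{Alt} I.~Alth\"ofer. On sparse approximations to randomized strategies and convex combinations. \emph{Linear Algebra and its Applications}, 199:339--355, 1994.
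\bibitem{AB} I.~Arieli and Y.~Babichenko. Simple approximate equilibria in games with many players. arXiv:1701.07956, 2017.
\bibitem{AKRRW} R.~J. Aumann, Y.~Katznelson, R.~Radner, R.~W. Rosenthal, and B.~Weiss. Approximate purification of mixed strategies. \emph{Mathematics of Operations Research}, 8(3):327--341, 1983.
\bibitem{AM} R.~J. Aumann and M.~Maschler, with R.~E. Stearns. \emph{Repeated Games with Incomplete Information}. MIT Press, 1995.
\bibitem{BBP} Y.~Babichenko, S.~Barman, and R.~Peretz. Empirical distribution of equilibrium play and its testing application. arXiv:1310.7654, 2013.
\bibitem{BG} I.~B\'ar\'any and V.~S. Grinberg. On some combinatorial questions in finite-dimensional spaces. \emph{Linear Algebra and its Applications}, 41:1--9, 1981.
\bibitem{BF} J.~Beck and T.~Fiala. ``Integer-making'' theorems. \emph{Discrete Applied Mathematics}, 3(1):1--8, 1981.
\bibitem{BS} J.~Beck and J.~Spencer. Integral approximation sequences. \emph{Mathematical Programming}, 30:88--98, 1984.
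\bibitem{CG} E.~Chou and C.~S. G\"unt\"urk. Distributed noise-shaping quantization: I. Beta duals of finite frames and near-optimal quantization of random measurements. arXiv:1405.4628, 2014.
\bibitem{LD} H.~Li and X.~Deng. Will AI trade? A computational inversion of the no-trade theorem. arXiv:2512.17952, 2025.
\bibitem{LMM} R.~J. Lipton, E.~Markakis, and A.~Mehta. Playing large games using simple strategies. In \emph{Proceedings of the 4th ACM Conference on Electronic Commerce}, 2003.
\bibitem{LW} H.~Lyu and R.~Wang. Sigma Delta quantization for images. arXiv:2005.08487, 2020.
\bibitem{MS} P.~Milgrom and N.~Stokey. Information, trade and common knowledge. \emph{Journal of Economic Theory}, 26(1):17--27, 1982.
\bibitem{Nash} J.~Nash. Non-cooperative games. \emph{Annals of Mathematics}, 54(2):286--295, 1951.
\bibitem{Nie} H.~Niederreiter. \emph{Random Number Generation and Quasi-Monte Carlo Methods}. SIAM, 1992.
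\bibitem{Roth} K.~F. Roth. On irregularities of distribution. \emph{Mathematika}, 1:73--79, 1954.
\bibitem{SSS} E.~Solan, O.~N. Solan, and R.~Solan. Jointly controlled lotteries with biased coins. arXiv:1803.00802, 2018.
\end{thebibliography}

\appendix

\section{Periods as Shared Sources of Randomness}\label{app:sources}

This appendix turns the equilibrium problem into a problem about functions on a product of finite sets.

\subsection*{Splitting the Round Number}

Let $\cR$ be the family of nonempty subsets of $\I$, and put $d=|\cR|=2^k-1$. Let $V_i=\{r\in\cR:i\in r\}$. Given sets $X_r$ and a subfamily $U\subseteq\cR$, write $X_U=\prod_{r\in U}X_r$ and $x_U=(x_r)_{r\in U}$, and put $X=X_\cR$.

\begin{lemma}\label{lem:sources}
There are finite nonempty sets $X_r$ ($r\in\cR$) and a bijection $t\mapsto x$ from $\Z/L\Z$ to $X$ such that, for each $i$, the residue $t\bmod\tau_i$ and the tuple $x_{V_i}$ determine each other. Moreover, $|X_{V_j\setminus V_i}|=N_{ij}$ for $i\ne j$.
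\end{lemma}

\begin{proof}
Let $v_p$ denote the exponent of a prime $p$. By the Chinese remainder theorem, $t$ corresponds bijectively to the list of base-$p$ digits of $t\bmod p^{v_p(L)}$, over all primes $p\mid L$. Assign the $e$-th lowest base-$p$ digit to the set $r=\{i:p^e\mid\tau_i\}$, which is nonempty because $p^e\mid L$. Let $X_r$ be the set of possible values of the digits assigned to $r$; it is a singleton if there are none.

The residue $t\bmod\tau_i$ is equivalent to the lowest $v_p(\tau_i)$ digits for each $p$, and these are exactly the digits in $x_{V_i}$. The number of base-$p$ digits in $x_{V_j\setminus V_i}$ is $\max\{0,v_p(\tau_j)-v_p(\tau_i)\}=v_p(N_{ij})$.
\end{proof}

We call the sets $X_r$ \emph{sources}, and we call $x_{V_i}$ the \emph{view} of player $i$. The coordinates $x_r$ are independent and uniform, and a melody of player $i$ is an arbitrary function of its view. We regard functions on $X_{V_i}$ also as functions on $X$.

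\subsection*{What Each Player Faces}

\begin{definition}[Dissonance]
For a profile $s$, let $\nu_i^z$ be the law of $s_{-i}(x)$ given $x_{V_i}=z$. The \textbf{dissonance} of player $i$ relative to a mixed profile $\sigma$ is
\[
D_i(s,\sigma)=\E_z\norm{\nu_i^z-\sigma_{-i}}_1,
\]
where $z$ is uniform on $X_{V_i}$.
\end{definition}

\begin{lemma}\label{lem:diss}
Suppose the payoffs lie in $[0,1]$, $\sigma$ is a Nash equilibrium, and each $s_i$ takes values in $\supp\sigma_i$. Then $f_i(s)\le D_i(s,\sigma)$ for each $i$. Also, the law of $s(x)$ is within $\ell_1$-distance $D_1(s,\sigma)+D_2(s,\sigma)$ of $\sigma$.
\end{lemma}

\begin{proof}
A deviation chooses an action separately at each view, so
\[
f_i(s)=\E_z\Bigl[\max_{a\in S_i}u_i(a,\nu_i^z)-u_i(s_i(z),\nu_i^z)\Bigr].
\]
Replacing $\nu_i^z$ by $\sigma_{-i}$ changes each of the two terms by at most $\frac12\norm{\nu_i^z-\sigma_{-i}}_1$. It also makes them equal, because $s_i(z)$ is a best response to $\sigma_{-i}$. This proves the first claim.

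Since $s_1$ is a function of the view of player 1, the law of $s(x)$ is within $D_1$ of $\fld(s_1)\otimes\sigma_{-1}$. Since $\fld(s_1)$ is a marginal of $\E_z\nu_2^z$, it is within $D_2$ of $\sigma_1$. The triangle inequality gives the second claim.
\end{proof}

\section{The Layered Counterpoint Technique}\label{app:technique}

We first construct melodies of small dissonance, which gives Theorem~\ref{thm:corr} and the sufficiency half of Theorem~\ref{thm:main}. Necessity is proved in Section~\ref{app:necessity}.

\subsection{Preparations}

We measure the complexity of the melodies already written as follows.

\begin{definition}[Grids and spread]
A \textbf{grid} $\cP=(\cP_r)_{r\in\cR}$ consists of a partition $\cP_r$ of each source $X_r$ into nonempty \textbf{classes}. A function on $X$ is \textbf{$\cP$-measurable} if it is constant on every product of classes. The \textbf{spread} of $\cP$ is
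\[
\kappa(\cP)=\prod_{r\in\cR}\ \sum_{A\in\cP_r}\sqrt{|A|/|X_r|}.
\]
\end{definition}

Each factor of the spread is at least $1$. The number of classes in our grids may grow with the levels, but the spread will stay bounded. The next lemma shows why this is enough. It is a weighted form of the classical rounding argument of~\cite{BF,BG}; error bounds that depend on the rank of a constraint appear in~\cite{BS}.

For nonnegative weights $\pi$ on a finite set $\Omega$, write $\norm{v}_\pi=\sum_{\omega}\pi(\omega)|v(\omega)|$.

\begin{lemma}[Balancing]\label{lem:balance}
Let $(v_\lambda)_{\lambda\in\Lambda}$ be a finite family of mean-zero random vectors, each taking finitely many values in $[-\beta,\beta]^\Omega$. One can choose a value $\hat v_\lambda$ of each $v_\lambda$ so that
\[
\Bigl\lVert\sum_\lambda\hat v_\lambda\Bigr\rVert_\pi\le2\beta\Bigl(\sum_\omega\sqrt{\pi(\omega)}\Bigr)^2.
\]
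\end{lemma}

\begin{proof}
List $\Omega$ as $\omega_1,\dots,\omega_M$ in order of nonincreasing weight. Start with the laws $\mu_\lambda$ of the vectors $v_\lambda$, and perform stages $l=M,M-1,\dots,0$. At stage $l$, consider all families $(\mu'_\lambda)$ of probability distributions such that $\supp\mu'_\lambda\subseteq\supp\mu_\lambda$ and the sum of their means vanishes at $\omega_1,\dots,\omega_l$. These families form a polytope containing the current family. Replace the current family by a vertex.

The polytope is defined by nonnegativity and $|\Lambda|+l$ equations, so a vertex has at most $|\Lambda|+l$ positive entries. Hence after stage $l$ at most $l$ of the distributions are not point masses. Point masses never change again, and after stage $0$ all distributions are point masses. They define the values $\hat v_\lambda$.

After stage $l\ge1$ the sum of the means vanishes at $\omega_l$. At most $l$ of the means change later, each by at most $2\beta$ in total in that coordinate. Thus $|\sum_\lambda\hat v_\lambda(\omega_l)|\le2\beta l$. The ordering gives $l\sqrt{\pi(\omega_l)}\le\sum_\omega\sqrt{\pi(\omega)}$, so $\sum_l l\,\pi(\omega_l)\le(\sum_\omega\sqrt{\pi(\omega)})^2$.
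\end{proof}

\subsection{Adding One Melody}

In this subsection and the next, $\sigma$ is any mixed profile whose nonzero probabilities $\sigma_j(a)$ are at least $\alpha$. We discard the actions outside the supports, so that $\sigma_j(a)\ge\alpha$ for all $a\in S_j$ and $|S_j|\le1/\alpha$. Let $q$ be the least power of two with $q\ge3^d/\alpha$. For $a\in S_j$, let $e_a\in\R^{S_j}$ be the corresponding unit vector.

\begin{lemma}\label{lem:voice}
Fix a player $j$ and a grid $\cP$. Let $\cT$ be a finite list of \emph{tests} $(i,g)$, where $i\ne j$ and $g:X\to[0,1]$ is $\cP$-measurable. There are a grid $\cP'$ refining $\cP$ and a $\cP'$-measurable melody $s_j:X_{V_j}\to S_j$ such that $\kappa(\cP')\le(7\sqrt q)^{d}\kappa(\cP)$ and
\begin{equation}\label{eq:voice}
\sum_{(i,g)\in\cT}N_{ij}\;\E\,\bigl\lVert\E[\,g\cdot(e_{s_j}-\sigma_j)\mid x_{V_i}]\bigr\rVert_1\le4q^dK^2,
\qquad K=|\cT|\,|S_j|\,\kappa(\cP').
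\end{equation}
\end{lemma}

\begin{proof}
We first build $\cP'$ and express \eqref{eq:voice} as a weighted norm. We then round twice: from $\sigma_j$ to distributions with denominator $q$, and from these to actions.

\medskip\noindent\emph{Step 1: Refining the grid.}
Every positive integer has the form $c_0+2c_1+\dots+2^ec_e$ with all digits in $\{1,2\}$. To see this, choose $c_0$ by parity, subtract it, halve, and repeat until zero is reached. Hence each class $A\in\cP_r$ can be split into \emph{pieces} $P_1,\dots,P_h$, whose sizes are powers of two, such that
\[
\gamma_l:=\frac{|P_l|}{|P_{l+1}|}\in\{1,2\}\quad(l<h),\qquad |P_h|=1,\qquad |P_l|\le2^{-\lfloor(l-1)/2\rfloor}|A|.
\]
Call a piece \emph{large} if its size is at least $q$. Its size is then a multiple of $q$. Choose labels $y_r:X_r\to\Z/q\Z$ that take each value equally often on every large piece and are zero on the other pieces. Let $\cP'_r$ consist of the nonempty sets obtained by splitting each piece according to the label.

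Each piece splits into at most $q$ parts. By Cauchy--Schwarz,
\[
\sum_{A'\in\cP'_r,\ A'\subseteq A}\sqrt{|A'|}\le\sqrt q\sum_{l=1}^h\sqrt{|P_l|}\le\frac{2\sqrt{q|A|}}{1-2^{-1/2}}\le7\sqrt{q|A|}.
\]
Summing over $A$ and multiplying over $r$ gives the bound on $\kappa(\cP')$.

\medskip\noindent\emph{Step 2: The error operator.}
Let $\Omega$ consist of the triples $\omega=((i,g),a,B)$, where $(i,g)$ is an entry of $\cT$, $a\in S_j$, and $B\subseteq X_{V_i}$ is a product of classes of $\cP'$. Put $\pi(\omega)=|B|/|X_{V_i}|$. Then $\sum_\omega\sqrt{\pi(\omega)}\le K$.

Let $\xi:X_{V_j}\to\R^{S_j}$ be $\cP'$-measurable, with coordinates $\xi_a$. The product $g\xi_a$ is $\cP'$-measurable and the sources are independent, so $\E[g\xi_a\mid x_{V_i}=z]$ is the same for all $z\in B$. Define $(\Phi\xi)(\omega)$ to be $N_{ij}$ times this value. The map $\Phi$ is linear, and the left side of \eqref{eq:voice} equals $\norm{\Phi(e_{s_j}-\sigma_j)}_\pi$.

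Fix $\omega$ and $z\in B$, and put $U=V_j\setminus V_i$. Since $|X_U|=N_{ij}$,
\begin{equation}\label{eq:slice}
(\Phi\xi)(\omega)=\sum_{x_U\in X_U}\bar g(x_U)\,\xi_a(x_U,z_{V_i\cap V_j}).
\end{equation}
Here $\bar g(x_U)\in[0,1]$ is the average of $g(x_U,z,\cdot)$ over the sources outside $V_i\cup V_j$. The function $\bar g$ is constant on every product of classes of the \emph{old} partitions $\cP_r$, $r\in U$.

\medskip\noindent\emph{Step 3: Rounding to denominator $q$.}
This step is a product form of noise shaping; compare~\cite{CG,LW}. For a class $A\in\cP_r$ with pieces $P_1,\dots,P_h$, define functions on $X_r$ by
\[
b_l=\one_{P_l}-\gamma_l\one_{P_{l+1}}\quad(l<h),\qquad b_h=\one_{P_h}.
\]
Let $\mathcal B_r$ be the collection of these functions over all $A\in\cP_r$. It has three properties.
\begin{enumerate}
\item[(a)] Each $b\in\mathcal B_r$ is integer-valued, satisfies $|b|\le2$, is supported in one class of $\cP_r$, and has $\sum_{x_r}b(x_r)\in\{0,1\}$.
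\item[(b)] $\sum_{b\in\mathcal B_r}|b(x_r)|\le3$ for every $x_r$.
\item[(c)] There are integers $\theta_b$ with $\sum_{b\in\mathcal B_r}\theta_bb=1$ on $X_r$. Within a class, take $\theta_{b_1}=1$ and $\theta_{b_{l+1}}=1+\gamma_l\theta_{b_l}$.
\end{enumerate}
For $\lambda=(b^r)_{r\in V_j}\in\prod_{r\in V_j}\mathcal B_r$, put $b_\lambda(x)=\prod_{r}b^r(x_r)$ and $\theta_\lambda=\prod_r\theta_{b^r}$. By (c) and (b), at every point,
\begin{equation}\label{eq:tensor}
\sum_\lambda\theta_\lambda b_\lambda=1,\qquad\sum_\lambda|b_\lambda|\le3^d.
\end{equation}

The vector $w_\lambda=q\theta_\lambda\sigma_j$ has an integer coordinate sum. So there is a random integer vector $Z_\lambda$ with mean $w_\lambda$, the same coordinate sum, and $\norm{Z_\lambda-w_\lambda}_\infty\le1$. Explicitly, let $0=W_0,W_1,\dots$ be the partial sums of $w_\lambda$, take $\eta$ uniform on $[0,1)$, and let the $l$-th coordinate be $\lfloor W_l+\eta\rfloor-\lfloor W_{l-1}+\eta\rfloor$. Put
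\[
\xi^\lambda(x)=q^{-1}\,b_\lambda(x)\,(Z_\lambda-w_\lambda).
\]
This random function is $\cP'$-measurable and has mean zero. In \eqref{eq:slice}, $\bar g$ is constant on the support of $\prod_{r\in U}b^r$, so the sum factors. By (a),
\[
|(\Phi\xi^\lambda)(\omega)|\le\frac1q\prod_{r\in U}\Bigl|\sum_{x_r}b^r(x_r)\Bigr|\prod_{r\in V_i\cap V_j}|b^r(z_r)|\le\frac{2^d}{q}\le1 .
\]
Apply Lemma~\ref{lem:balance} to the vectors $\Phi\xi^\lambda$. It fixes values of the $Z_\lambda$ for which the function
\[
F=\sigma_j+\sum_\lambda\xi^\lambda=\frac1q\sum_\lambda b_\lambda Z_\lambda
\]
satisfies
\begin{equation}\label{eq:first}
\norm{\Phi(F-\sigma_j)}_\pi\le2K^2.
\end{equation}
The two expressions for $F$ agree by \eqref{eq:tensor}. The second shows that $qF(x)$ is an integer vector. The first shows that the coordinates of $F(x)$ sum to $1$ and that $\norm{F(x)-\sigma_j}_\infty\le3^d/q\le\alpha$. Thus $F(x)$ is a probability distribution with denominator $q$. Moreover, $F$ has a constant value $F_Q$ on each product of pieces $Q=\prod_{r\in V_j}Q_r$.

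\medskip\noindent\emph{Step 4: Rounding to actions.}
On each such $Q$ we use the jointly controlled lottery given by addition modulo $q$~\cite{AM}. Choose $\phi_Q:\Z/q\Z\to S_j$ taking each value $a$ exactly $qF_Q(a)$ times. With a uniformly random shift $\zeta_Q\in\Z/q\Z$, put
\[
s_j(x)=\phi_Q\Bigl(\zeta_Q+\sum_{r\in V_j}y_r(x_r)\Bigr)\quad(x\in Q),
\qquad \xi^Q=\one_Q\cdot(e_{s_j}-F_Q).
\]
The functions $s_j$ and $\xi^Q$ are $\cP'$-measurable. Each $\xi^Q$ has mean zero and depends only on the shift $\zeta_Q$, and $\sum_Q\xi^Q=e_{s_j}-F$.

In \eqref{eq:slice} for $\xi^Q$, only points $x_U\in\prod_{r\in U}Q_r$ contribute, and $\bar g$ is constant on them. Suppose $Q_r$ is large for some $r\in U$. With the other coordinates fixed, the argument of $\phi_Q$ takes every value equally often as $x_r$ runs over $Q_r$, so the sum is zero. If no such piece is large, the sum has at most $q^d$ nonzero terms, each of absolute value at most $1$. In both cases $|(\Phi\xi^Q)(\omega)|\le q^d$. Lemma~\ref{lem:balance} therefore fixes the shifts so that
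\[
\norm{\Phi(e_{s_j}-F)}_\pi\le2q^dK^2 .
\]
Adding \eqref{eq:first} proves \eqref{eq:voice}.
\end{proof}

\subsection{Assembling the Melodies}

The refinement in Lemma~\ref{lem:voice} multiplies the spread by a factor independent of the levels. We can therefore apply the lemma once for each player.

\begin{proposition}\label{prop:all}
Let $C_0=4q^dk^2\alpha^{-2k}(49q)^{dk}$. For every vector of levels there are melodies $s_j$ with values in $\supp\sigma_j$ such that
\[
D_i(s,\sigma)\le C_0\sum_{j\ne i}\frac1{N_{ij}}\le kC_0\,\delta_i\qquad\text{for every }i.
\]
\end{proposition}

\begin{proof}
Let $\cP^0$ be the grid with one class in each source, so that $\kappa(\cP^0)=1$. Suppose $s_1,\dots,s_{j-1}$ have been chosen and are $\cP^{j-1}$-measurable. For each $i\ne j$ and each action tuple $(a_l)_{l<j,\,l\ne i}$, take the test $(i,g)$ with
\[
g=\one\{s_l=a_l\text{ for all }l<j\text{ with }l\ne i\}.
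\]
The empty tuple gives $g=1$. There are at most $k\alpha^{-(k-1)}$ tests. Lemma~\ref{lem:voice} yields a melody $s_j$ and a refinement $\cP^j$ for which $s_1,\dots,s_j$ are all measurable. By induction $\kappa(\cP^j)^2\le(49q)^{dj}$, so the bound in \eqref{eq:voice} is at most $C_0$ at every step.

Fix $i$, and let $\nu^{z,j}$ be the law of $(s_l)_{l\le j,\,l\ne i}$ given $x_{V_i}=z$. For $j\neq i$, the terms of \eqref{eq:voice} that belong to player $i$ give
\[
\E_z\norm{\nu^{z,j}-\nu^{z,j-1}\otimes\sigma_j}_1\le C_0/N_{ij}.
\]
Also $\nu^{z,i}=\nu^{z,i-1}$. The distribution $\nu^{z,j}\otimes\bigotimes_{l>j,\,l\ne i}\sigma_l$ equals $\sigma_{-i}$ for $j=0$ and $\nu_i^z$ for $j=k$. Tensoring with a probability distribution preserves $\ell_1$-distances, so the triangle inequality along $j=0,\dots,k$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:corr}]
Proposition~\ref{prop:all} and Lemma~\ref{lem:diss} give statements 1 and 2 with $C=2kC_0$. Statement 3 follows from statement 2 by taking marginals and expectations. Since $q<2\cdot3^d/\alpha$, the constant is bounded by a polynomial in $1/\alpha$ for fixed $k$.
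\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, $1\Rightarrow2$]
Rescale the payoffs to $[0,1]$, which multiplies all gains by a fixed positive number. Every finite game has a mixed Nash equilibrium~\cite{Nash}. Fix one and let $\alpha$ be its least nonzero probability. Applying Theorem~\ref{thm:corr} at each stage gives $f_i(s^{(n)})\le C\delta_i(n)=O(\epsilon_i(n))$.
\end{proof}

\subsection{Biased Matching Pennies Games}\label{app:necessity}

As in~\cite{LD}, the obstruction is a variant of Matching Pennies whose equilibrium frequency cannot be matched. We need a quantitative version that attributes the gain to a specified player.

Fix $i\ne j$ and $p\in[1/4,3/4]$. In the game $\G^{ij}_p$, player $j$ chooses $a\in\{0,1\}$, player $i$ chooses $b\in\{-1,1\}$, and
\[
u_i=b\,(a-p)=-u_j .
\]
Every other player has one action and payoff zero.

\begin{lemma}\label{lem:pennies}
Put $M=N_{ij}$ and $\rho=\dist(Mp,\Z)/M$. Every profile $s$ in the unfolding of $\G_p^{ij}$ satisfies
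\[
f_i(s)+f_j(s)\ge\rho\qquad\text{and}\qquad f_i(s)\ge\rho\,\bigl(1-4f_i(s)-4f_j(s)\bigr).
\]
For each $M$ there is $p\in[1/4,3/4]$ with $\rho=1/(2M)$.
\end{lemma}

\begin{proof}
Condition on $z=x_{V_i\cap V_j}$. The actions of $i$ and $j$ are then independent. Let $\bar b(z)$ and $\bar a(z)$ be their respective conditional means. The number $\bar a(z)$ is an average of $M$ zeros and ones, so $|\bar a(z)-p|\ge\rho$. The payoff of player $i$ is $v=\E[\bar b\,(\bar a-p)]$.

Both players can deviate to any function of $z$. Player $i$ can play the sign of $\bar a-p$. Player $j$ can play $0$ when $\bar b\ge0$ and $1$ otherwise. Hence
\[
f_i(s)\ge\E|\bar a-p|-v,\qquad f_j(s)\ge\tfrac14\E|\bar b|+v .
\]
Adding these gives both $f_i+f_j\ge\rho$ and $\E|\bar b|\le4(f_i+f_j)$. The first of them also gives
\[
f_i(s)\ge\E\bigl[\,|\bar a-p|\,(1-|\bar b|)\bigr]\ge\rho\,(1-\E|\bar b|),
\]
which proves the second claim.

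Finally, $\rho=1/(2M)$ when $p$ is an odd multiple of $1/(2M)$. For $M=1$ take $p=1/2$. For $M\ge2$ these numbers are spaced at most $1/2$ apart, so one of them lies in $[1/4,3/4]$.
\end{proof}

It remains to choose a single value of $p$ for a whole sequence of levels.

\begin{proof}[Proof of Theorem~\ref{thm:main}, $2\Rightarrow1$]
Suppose statement 1 fails. Then there are players $i\ne j$ and a subsequence of stages along which $M_n\epsilon_i(n)\to0$, where $M_n=N_{ij}(n)$. All limits below are taken along this subsequence.

The integral of $\dist(\cdot,\Z)$ over any interval of length $1/2$ is at least $1/16$. The interval $[M/4,3M/4]$ consists of $M$ such intervals, so
\[
\int_{1/4}^{3/4}\dist(Mp,\Z)\,dp\ge\frac1{16}\qquad\text{for every integer }M\ge1 .
\]
By dominated convergence, there is $p\in[1/4,3/4]$ for which $\dist(M_np,\Z)$ does not tend to zero.

Suppose the game $\G_p^{ij}$ had profiles $s^{(n)}$ as in statement 2. Then $f_i(s^{(n)})+f_j(s^{(n)})\to0$. For large $n$, Lemma~\ref{lem:pennies} gives
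\[
\dist(M_np,\Z)\le2M_nf_i(s^{(n)})=O\bigl(M_n\epsilon_i(n)\bigr)\longrightarrow0,
\]
contrary to the choice of $p$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:qual}]
If $\delta(n)\to0$, apply Theorem~\ref{thm:main} with $\epsilon_i=\delta_i$. Otherwise some $N_{ij}(n)$ equals a fixed integer $M$ for infinitely many $n$. Lemma~\ref{lem:pennies} then gives one game in which $f_i+f_j\ge1/(2M)$ at all of these stages, so no equilibrium is reached.

Now assume that all ratios $\tau_i(n)/\tau_j(n)$ tend to one. If two levels coincide at stage $n$, then $\delta(n)=1$. If the levels are eventually pairwise distinct, then $\gcd(\tau_i,\tau_j)\le|\tau_i-\tau_j|=o(\min\{\tau_i,\tau_j\})$ for all $i\neq j$, so $\delta(n)\to0$.
\end{proof}

\end{document}
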